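# Weyl's law for inverse problems with operator valued data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least rank $N(\delta)$ of a reduced model that approximates the forward operator of an elliptic inverse boundary value problem within $\delta$. The domain is smooth, the background is smooth near the boundary, the unknown ranges over a possibly depth weighted $L^2$ space up to the boundary, and the data carry a Hilbert–Schmidt norm. Under a positivity condition on the orders of the operators involved, we prove a Weyl law for $N(\delta)$ with an explicit constant in every dimension $d\ge2$. For fluorescence tomography with $H^1$ sources and detectors and $d=2,3$, it gives $N(\delta)\sim C\delta^{-2(d-1)/5}$, which is the order obtained from a single source. For the linearized Gel'fand–Calderón problem with $H^{1/2}$ data and $d=3$, it gives $N(\delta)\sim|\partial\Omega|\,\delta^{-4}/(32\pi^3)$. We then show that the law persists for the nonlinear Gel'fand–Calderón problem. For $d=2,3$, we find the exact asymptotics of the optimal linear approximation and of the metric entropy of the Dirichlet-to-Neumann maps of uniformly coercive potentials in an $L^2$ ball of any radius.

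## 1. Introduction

We consider linear inverse problems in which a body $\Omega\subset\mathbb R^d$ is probed by a family of sources $f$ and observed by a family of detectors $g$,

$$\mathcal T(c)=\mathcal M^\delta,\qquad \langle \mathcal T(c)f,g\rangle=\int_\Omega c\;\mathcal Uf\cdot\mathcal Vg\,dx. \tag{1.1}$$

Here $\mathcal U$ and $\mathcal V$ solve elliptic boundary value problems, and $\mathcal M^\delta$ is a Hilbert–Schmidt operator. Examples are fluorescence tomography and the linearizations of optical and impedance tomography.

### 1.1. Regularized inversion and optimal rank

At noise level $\delta$, a regularization method may work with any approximation of $\mathcal T$ that has error $O(\delta)$; see [5, Section 1.2]. The least rank compatible with error $\delta$ is

$$N(\delta)=\#\{k:\sigma_k(\mathcal T)>\delta\}.$$

This is the size of the best reduced model, and also the number of modes of the unknown that are visible above the noise.

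Dölz, Egger and Schlottbom [5] construct $O(\delta)$-approximations of rank at most $N(\delta)$ by sparse tensor compression and recompression. For $N(\delta)$ itself they obtain upper bounds only. In their fluorescence model these are $O(\delta^{-1-\varepsilon})$ for $d=2$ and $O(\delta^{-8/3})$ for $d=3$; see [5, Lemmas 2.4, 2.5, 3.1]. They close by pointing to nonlinear problems as a further use of such models.

### 1.2. Known results

In separable geometries, a Fourier transform along the boundary reduces (1.1) to one-dimensional problems [13]. For the disc with constant background, Lionheart [10] and Lionheart, Pidcock and Sebu [11] diagonalized suitably normalized linearized Calderón operators. General three-dimensional shapes and non-uniform backgrounds are singled out in [11] as the realistic case. Boundedness of the planar conductivity linearization on $L^2$ is studied in [4].

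For perturbations of a constant conductivity supported away from the boundary, Sarieddine and Jimenez [14] proved $N(\delta)\simeq|\log\delta|^d$. Entropy bounds for nonlinear boundary data go back to Mandache [12] and were developed in [9, 14]. These results give bounds or orders of growth. We know of no asymptotic formula for $N(\delta)$ on a general domain, nor for the entropy of a nonlinear problem of this kind.

### 1.3. Contributions and outline of the paper

Let $\Gamma=\partial\Omega$ be smooth and let $c$ be supported up to $\Gamma$. Section 2 proves a Weyl law for (1.1). Section 3 evaluates it for coefficients that are bounded in $\Omega$ and smooth near $\Gamma$; the last row of the table requires smoothness throughout.

| problem | sources and detectors | $d$ | $N(\delta)\sim$ |
|---|---|---|---|
| fluorescence tomography | Robin data in $H^1$ | $2,3$ | $C\,\delta^{-2(d-1)/5}$ |
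| linearized Gel'fand–Calderón | Dirichlet data in $H^{1/2}$ | $2$ | $\pi^{-3/2}\lvert\Gamma\rvert\,\delta^{-1}\lvert\log\delta\rvert^{1/2}$ |
| linearized Gel'fand–Calderón | Dirichlet data in $H^{1/2}$ | $3$ | $\lvert\Gamma\rvert\,\delta^{-4}/(32\pi^3)$ |
| linearized conductivity, depth weight $r>d/2$ | Dirichlet data in $H^{1/2}$ | $\ge2$ | $C_{d,r}\lvert\Gamma\rvert\,\delta^{-(d-1)/(r-d/2)}$ |

In Section 4 we show that the second and third rows also govern the nonlinear problem, without a smallness assumption. For instance, if $d=3$, the Dirichlet-to-Neumann maps of uniformly coercive potentials with $\|q\|_{L^2}\le R$ have metric entropy asymptotic to $|\Gamma|(R/\delta)^4/(128\pi^3)$.

The kernel of $\mathcal T^\star\mathcal T$ is the pointwise product of two singular Green kernels. Such a product in general lies outside the Boutet de Monvel calculus, so Grubb's asymptotic formula [7] does not apply. Its symbol is a convolution, and the location of the mass in this convolution produces three different regimes. Our counting argument follows the perturbation scheme of Birman and Solomyak [3], with operator valued symbols as in [7]. The nonlinear part combines Agmon's weighted estimates [1] with a near and far field splitting of the kind used for hierarchical matrices [2].

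## 2. Asymptotics of the optimal rank

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, $n=d-1$, and $t=\operatorname{dist}(x,\Gamma)$. Near $\Gamma$ we use normal coordinates $(y,t)\in\Gamma\times[0,t_0]$. Lengths and measures on $\Gamma$ and $T^*\Gamma$ refer to the induced metric, and $\|f\|_{H^s}=\|(1-\Delta_\Gamma)^{s/2}f\|_{L^2}$. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $A:B=\sum A_{ij}B_{ij}$. Spaces are real and are complexified where needed.

Let $\mathcal N(s,A)$ count the singular values of $A$ above $s$, and put $\|A\|_\varrho^\varrho=\sum_j\sigma_j(A)^\varrho$. We use the standard inequalities

$$\mathcal N(s+s',A+B)\le\mathcal N(s,A)+\mathcal N(s',B),\qquad \mathcal N(s,A)\le s^{-\varrho}\|A\|_\varrho^\varrho, \tag{2.1}$$

and the subadditivity of $\|\cdot\|_\varrho^\varrho$ for $\varrho\le1$. An operator is *rapid* if $\sigma_j=O(j^{-M})$ for every $M$. By (2.1), rapid perturbations do not affect the asymptotic formulas below.

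### 2.2. Basic assumptions and main result

A map $\mathcal U$ from $L^2(\Gamma)$ to $\mathbb R^m$-valued functions on $\Omega$ is called a *Poisson operator of order $-a$* if the following conditions hold.

1. The maps $\mathcal U(t)f=(\mathcal Uf)(\cdot,t)$ are pseudodifferential operators on $\Gamma$. For all $k,l\ge0$, the family $t^l\partial_t^k\mathcal U(t)$, $0\le t\le t_0$, is bounded in $\Psi^{-a+k-l}(\Gamma)$.
2. There is a smooth principal symbol $u_0(y,t,\xi)$, $\xi\ne0$, with $u_0(y,t/\lambda,\lambda\xi)=\lambda^{-a}u_0(y,t,\xi)$. For $|\xi|\ge1$, the local symbols of $\mathcal U(t)$ differ from $u_0$ by symbols that obey the bounds of condition 1 with $a+1$ in place of $a$.
3. $\mathcal U:H^{-M}(\Gamma)\to C(K)^m$ is bounded for every $M$ and every compact $K\subset\Omega$.

**Assumption 2.1.** $\mathcal U$ and $\mathcal V$ are Poisson operators of orders $-a$ and $-b$, with principal symbols $u_0$ and $v_0$. Moreover $a\le b$, $r\ge0$, and

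$$\gamma:=a+r+\tfrac12-\big(\tfrac n2-b\big)_+>0.$$

We put $p=n/\gamma$. The condition $a\le b$ only fixes the labelling. For $c\in L^2(\Omega)$ with compact support, define

$$\langle\mathcal T(c)f,g\rangle=\int_\Omega t^r c\;\mathcal Uf\cdot\mathcal Vg\,dx,\qquad f,g\in L^2(\Gamma). \tag{2.2}$$

Sobolev norms on $\Gamma$ are included by composing $\mathcal U,\mathcal V$ with powers of $1-\Delta_\Gamma$. The factor $t^r$ means that the physical unknown $t^rc$ is measured in the norm $\|t^{-r}\cdot\|_{L^2}$.

Set $P_U^0(y,\xi,t,t')=u_0(y,t,\xi)\,\overline{u_0(y,t',\xi)}^{\,\top}$, and define $P_V^0$ likewise. With an orthonormal basis $\{f_j\}$ of $L^2(\Gamma)$, let

$$W_V(y)=\begin{cases}\sum_j(\mathcal Vf_j)(y,0)\,(\mathcal Vf_j)(y,0)^\top,& b>n/2,\\[2pt] (2\pi)^{-n}\int_{|\eta|=1}P_V^0(y,\eta,0,0)\,dS(\eta),& b=n/2.\end{cases}$$

If $a=b\ge n/2$, define $W_U$ in the same way. Suppressing the arguments $y,t,t'$, put

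$$P^0(\zeta)=\begin{cases}(2\pi)^{-n}\int P_U^0(\xi):P_V^0(\zeta-\xi)\,d\xi,& b<n/2,\\[2pt] P_U^0(\zeta):W_V,& b\ge n/2,\ a<b,\\[2pt] P_U^0(\zeta):W_V+W_U:P_V^0(\zeta),& b\ge n/2,\ a=b.\end{cases} \tag{2.3}$$

Let $H(y,\zeta)$ be the integral operator on $L^2(\mathbb R_+)$ with kernel $(tt')^rP^0(y,\zeta,t,t')$. It is nonnegative. A dilation in $t$ shows that $H(y,\lambda\zeta)$ is unitarily equivalent to $\lambda^{-2\gamma}H(y,\zeta)$.

**Theorem 2.2.** *Under Assumption 2.1, $\mathcal T$ extends to a compact operator from $L^2(\Omega)$ into the Hilbert–Schmidt operators on $L^2(\Gamma)$. The constant*

$$C_{\mathcal T}=\frac1{n(2\pi)^n}\int_{S^*\Gamma}\operatorname{tr}H(y,\zeta)^{p/2}$$

*is finite, and as $\delta\to0$,*

$$N(\delta)=(C_{\mathcal T}+o(1))\,\delta^{-p}\times\begin{cases}1,&b\ne n/2,\\ (\gamma^{-1}|\log\delta|)^{p/2},&b=n/2.\end{cases}$$

*The same formula holds for the restriction of $\mathcal T$ to functions supported in any fixed layer $\{t<t_1\}$.*

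For $b<n/2$, sources and detectors of comparable frequency interact, and $C_{\mathcal T}$ is a local quantity. For $b>n/2$, high frequencies on one side pair with low frequencies on the other, and $W_V$ depends on the whole medium. For $b=n/2$, all intermediate frequencies contribute equally.

### 2.3. The normal operator

Write $(\mathcal Uf)_i(x)=(f,e_U^i(x))$ with $e_U^i(x)\in L^2(\Gamma)$, and similarly for $\mathcal V$. Then

$$\mathcal T(c)=\int_\Omega t^rc\,\Phi\,dx,\qquad \Phi(x)=\sum_ie_U^i(x)\otimes e_V^i(x).$$

Let $\Pi_j$ project onto the first $j$ eigenfunctions of $\Delta_\Gamma$. By condition 3,

$$\sup_{t(x)\ge t_1}\|(I-\Pi_j)e_U^i(x)\|\lesssim j^{-M}\quad\text{for every }M, \tag{2.4}$$

and likewise for $\mathcal V$. The part of $\mathcal T$ coming from $\{t\ge t_1\}$ is therefore within $O(j^{-M})$ of an operator of rank $j^2$, so it is rapid. This reduces the last assertion of the theorem to the first.

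It also allows us to multiply $\mathcal U,\mathcal V$ by a smooth cutoff in $t$ and to work on $\Gamma\times\mathbb R_+$. We absorb the square root of the Jacobian, which is $1+O(t)$, into $\mathcal U$. Neither step changes the principal symbols or the boundary values.

The operator $\mathcal K=\mathcal T^\star\mathcal T$ now has kernel $(tt')^rK_U:K_V$, where $K_U$ is the matrix kernel of $\mathcal U(t)\mathcal U(t')^\star$. At this stage $\mathcal K$ is a quadratic form on functions with compact support in $t>0$. Its boundedness will follow from Lemma 2.3.

Choose a finite partition of unity $\{\chi\}$ on $\Gamma$, subordinate to small charts in which surface measure is Lebesgue measure. We regard each chart as a subset of $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. Take cutoffs $\tilde\chi,\hat\chi$ in the chart with $\tilde\chi=1$ near $\operatorname{supp}\chi$ and $\hat\chi=1$ near $\operatorname{supp}\tilde\chi$. The kernels $K_U,K_V$ are smooth for $y\ne y'$, up to $t=t'=0$. Hence $\mathcal K-\sum\chi\mathcal K\tilde\chi^2$ is rapid.

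Let $P_U(y,\xi,t,t')$ be the symbol of $\tilde\chi\,\mathcal U(t)\mathcal U(t')^\star\tilde\chi$, and put $\tau=t+t'$. Conditions 1 and 2 and the composition formula give, for $y\in\operatorname{supp}\chi$,

$$|\partial_y^\alpha\partial_t^k\partial_{t'}^{l}P_U|\lesssim\langle\xi\rangle^{-2a+k+l}(1+\tau\langle\xi\rangle)^{-M}, \tag{2.5}$$

$$|P_U-P_U^0|\lesssim\langle\xi\rangle^{-2a-1}\qquad(|\xi|\ge1). \tag{2.6}$$

The same holds for $P_V$ with $b$ in place of $a$. Multiplying kernels convolves their symbols, so we set

$$P(y,\zeta,t,t')=\chi(y)\,(2\pi)^{-n}\int P_U(y,\xi,t,t'):P_V(y,\zeta-\xi,t,t')\,d\xi .$$

Let $\Sigma(y,\zeta)$ be the operator on $L^2(\mathbb R_+)$ with kernel $(tt')^rP$. Then $\chi\mathcal K\tilde\chi^2=\hat\chi\operatorname{Op}(\Sigma)\hat\chi$, where

$$\operatorname{Op}(\Sigma)c(y)=\sum_{\zeta\in\mathbb Z^n}e^{iy\cdot\zeta}\,\Sigma(y,\zeta)\hat c(\zeta).$$

### 2.4. Estimates for the symbol

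Put $\ell(\lambda)=\log(e+\lambda)$ if $b=n/2$, and $\ell=1$ otherwise. Let $\omega(\lambda)=\lambda^{-2\gamma}\ell(\lambda)$ and $\nu_0=(n-2a-2b)_+$. Since $\gamma>0$, we have $\nu_0<2r+1$. Fix $\varepsilon_0>0$ so small that $\nu_\pm=2r+1\pm\varepsilon_0$ both exceed $\nu_0$ and $r+\frac12$.

**Lemma 2.3.** *Let $\lambda=\langle\zeta\rangle$. For all $\alpha,k$ and $\nu>\nu_0$,*

$$|\partial_y^\alpha\partial_t^kP|\lesssim\lambda^{2r+1}\omega(\lambda)\,\tau^{-k}(\lambda\tau)^{-\nu}. \tag{2.7}$$

*Moreover, if $\Sigma(y,\zeta)=\sum_{z\in\mathbb Z^n}e^{iz\cdot y}\Sigma_z(\zeta)$, then for every $M$,*

$$\sigma_j(\Sigma(y,\zeta))\lesssim j^{-M}\omega(\lambda),\qquad\sigma_j(\Sigma_z(\zeta))\lesssim\langle z\rangle^{-M}j^{-M}\omega(\lambda). \tag{2.8}$$

*Proof.* Put $\eta=\zeta-\xi$. By (2.5), the left side of (2.7) is bounded by a multiple of

$$\tau^{-k-\nu}\int\langle\xi\rangle^{-2a}\langle\eta\rangle^{-2b}(\langle\xi\rangle+\langle\eta\rangle)^{-\nu}d\xi .$$

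Let $I=\int_{|\eta|\le2\lambda}\langle\eta\rangle^{-2b}d\eta\simeq\lambda^{(n-2b)_+}\ell(\lambda)$. We split the integral into three regions.

- If $|\eta|\le\min(|\xi|,2\lambda)$, then $\langle\xi\rangle\simeq\lambda$, and the contribution is $O(\lambda^{-2a-\nu}I)$.
- If $|\xi|\le\min(|\eta|,2\lambda)$, the same bound holds, because $a\le b$ implies $\lambda^{-2b}\langle\xi\rangle^{-2a}\lesssim\lambda^{-2a}\langle\xi\rangle^{-2b}$.
- Elsewhere $|\xi|\simeq|\eta|>2\lambda$. Since $\nu>\nu_0$, the contribution is $O(\lambda^{n-2a-2b-\nu})=O(\lambda^{-2a-\nu}I)$.

As $\lambda^{-2a}I\simeq\lambda^{2r+1}\omega(\lambda)$, this proves (2.7).

After a unitary dilation by $\lambda$, both operators in (2.8) have kernels $A\,(tt')^rg(t,t')$ with $|\partial_t^kg|\lesssim\tau^{-k-\nu_\pm}$. Here $A=\omega(\lambda)$ for the first operator. For the second, integration by parts in $y$ gives $A=\langle z\rangle^{-M}\omega(\lambda)$.

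On $[2^i,2^{i+1}]\times\mathbb R_+$, the function $(tt')^r\tau^{-\nu}$ has $L^2$ norm $O(2^{-\varepsilon_0|i|})$, if we take $\nu=\nu_+$ for $i\ge0$ and $\nu=\nu_-$ for $i<0$. Given an integer $L$, discard the strips with $|i|>L$. Divide each remaining $t$-interval into $L$ equal parts, and on each part replace $g$ by its Taylor polynomial in $t$ of degree $k-1$. The resulting operator has rank $O(kL^2)$, and the Hilbert–Schmidt error is $O(A(L^{-k}+2^{-\varepsilon_0L}))$. Since $k$ is arbitrary, (2.8) follows. $\square$

**Lemma 2.4.** *Fix $y$ and $t,t'>0$. If $h\to0$ and $h\zeta_h\to\zeta\ne0$, then*

$$h^{2r+1}\omega(1/h)^{-1}P(y,\zeta_h,ht,ht')\to\chi(y)P^0(y,\zeta,t,t').$$

*Proof.* The normalizing factor equals $h^{-2a+(n-2b)_+}/\ell(1/h)$. We may assume $y\in\operatorname{supp}\chi$. By (2.6) and homogeneity,

$$h^{-2a}P_U(\xi/h,ht,ht')=P_U^0(\xi,t,t')+O(h), \tag{2.9}$$

locally uniformly in $\xi\ne0$, and likewise for $P_V$.

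Let $b<n/2$ and substitute $\xi/h$ for $\xi$ in the convolution. By (2.9), the normalized integrands converge almost everywhere. By (2.5), they are bounded by

$$C(h+|\xi|)^{-2a}(h+|h\zeta_h-\xi|)^{-2b}(1+|\xi|)^{-M}.$$

The two singularities stay apart, and $2a\le2b<n$. The integrands are thus uniformly integrable with uniformly small tails, and the first case of (2.3) follows.

Let $b\ge n/2$, and fix a small $\theta>0$. The region where both $|\xi|$ and $|\eta|=|\zeta_h-\xi|$ exceed $\theta/h$ contributes $O_\theta(h^{2b-n}/\ell(1/h))$ after normalization. This tends to zero.

On $|\eta|\le\theta/h$, (2.9) gives $h^{-2a}P_U=P_U^0(\zeta)+O(\theta)+o(1)$. Also $\int_{|\eta|\le\theta/h}|P_V|\,d\eta\lesssim\ell(1/h)$, uniformly in $\theta$. We claim that

$$\frac{(2\pi)^{-n}}{\ell(1/h)}\int_{|\eta|\le\theta/h}P_V(y,\eta,ht,ht')\,d\eta\to W_V(y).$$

For $b>n/2$, dominated convergence gives the limit $K_V(y,0;y,0)=W_V(y)$. For $b=n/2$, replacing $(ht,ht')$ by $(0,0)$ changes the integrand by $O(h\langle\eta\rangle^{1-n})$, and so changes the integral by $O(1)$. By (2.6), replacing $P_V$ by $P_V^0$ on $|\eta|\ge1$ also costs $O(1)$. Homogeneity of degree $-n$ now proves the claim. This region therefore contributes $P_U^0(\zeta):W_V+O(\theta)+o(1)$.

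If $a=b$, the region $|\xi|\le\theta/h$ is treated symmetrically. If $a<b$, its contribution is at most

$$Ch^{2b-2a}\ell(1/h)^{-1}\int_{|\xi|\le1/h}\langle\xi\rangle^{-2a}d\xi\to0.$$

Letting $\theta\to0$ completes the proof. $\square$

### 2.5. Counting singular values

For an operator valued function $B$ on $T^*\Gamma$, put $\operatorname{vol}(s,B)=(2\pi)^{-n}\int_{T^*\Gamma}\mathcal N(s,B(y,\zeta))$.

**Lemma 2.5.** *In each chart, let $\Sigma_h(y,\zeta)$, $\zeta\in\mathbb Z^n$, be Hilbert–Schmidt operators on $L^2(\mathbb R_+)$ that vanish for $y\notin\operatorname{supp}\chi$. Suppose that $\Sigma_h(y,\lfloor\zeta/h\rfloor)$ converges in $L^2(\mathbb T^n\times\mathbb R^n;\mathrm{HS})$. Let $B$ be the sum of these limits on $T^*\Gamma$, and let $A_h=\sum\hat\chi\operatorname{Op}(\Sigma_h)\hat\chi$. Then, for $0<s'<s<s''$,*

$$\operatorname{vol}(s'',B)\le\liminf_{h\to0}h^n\mathcal N(s,A_h)\le\limsup_{h\to0}h^n\mathcal N(s,A_h)\le\operatorname{vol}(s',B).$$

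*Proof.* Suppose first that $\Sigma_h(y,\zeta)=B_\chi(y,h\zeta)$, where each $B_\chi$ is smooth, has compact support within $\{\hat\chi=1\}\times\mathbb R^n$, and acts in a fixed finite-dimensional subspace of $L^2(\mathbb R_+)$. By Poisson summation, $A_h$ is a matrix semiclassical operator with principal symbol $B$, up to $O(h^\infty)$. It is uniformly bounded, and the composition and trace formulas [16, Chapter 14] give

$$(2\pi h)^n\operatorname{tr}(A_h^\star A_h)^k\to\int_{T^*\Gamma}\operatorname{tr}(B^\star B)^k,\qquad k\ge1.$$

By polynomial approximation, the $k$th power may be replaced by any continuous function vanishing near zero. This gives the assertion for such symbols.

In general, approximate each limit in $L^2$ by a symbol of this kind. Parseval's identity reads

$$\|\operatorname{Op}(\Sigma_h)\|_{\mathrm{HS}}^2=(2\pi h)^{-n}\|\Sigma_h(\cdot,\lfloor\cdot/h\rfloor)\|_{L^2}^2 .$$

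Together with (2.1) for $\varrho=2$, applied both to the operators and pointwise to the symbols, it shows that the approximation error contributes arbitrarily little to either count. $\square$

*Proof of Theorem 2.2.* Let $0<h\le\varepsilon<1$. In each chart, split

$$\operatorname{Op}(\Sigma)=\sum_ze^{iz\cdot y}\bigoplus_\zeta\Sigma_z(\zeta)=A^{\rm lo}+A^{\rm mid}+A^{\rm hi},$$

according to whether $h|\zeta|<\varepsilon$, $\varepsilon\le h|\zeta|\le1/\varepsilon$, or $h|\zeta|>1/\varepsilon$. By (2.8), $\operatorname{Op}(\Sigma)$ is bounded, the first two parts are compact, and

$$\|A^{\rm hi}\|\lesssim\sup_{\lambda\ge1/(\varepsilon h)}\omega(\lambda)\lesssim\varepsilon^\gamma\omega(1/h).$$

Hence $\mathcal K$ and $\mathcal T$ are compact. Choose $\varrho\in(0,1]$ with $2\gamma\varrho<n$. Subadditivity and (2.8) yield

$$\|A^{\rm lo}\|_\varrho^\varrho\lesssim\sum_{|\zeta|<\varepsilon/h}\omega(\langle\zeta\rangle)^\varrho\lesssim\varepsilon^{n-2\gamma\varrho}h^{-n}\omega(1/h)^\varrho.$$

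Let $\mathcal K^{\rm mid}=\sum\hat\chi A^{\rm mid}\hat\chi$. By (2.1), for every $s>0$,

$$\lim_{\varepsilon\to0}\limsup_{h\to0}h^n\mathcal N\big(s\,\omega(1/h),\mathcal K-\mathcal K^{\rm mid}\big)=0. \tag{2.10}$$

Now apply the unitary dilation $t\mapsto ht$ to $\omega(1/h)^{-1}\mathcal K^{\rm mid}$. By (2.7), the kernels of the resulting symbols are bounded by

$$C_\varepsilon(tt')^r\min(\tau^{-\nu_-},\tau^{-\nu_+})\in L^2(\mathbb R_+^2).$$

Lemma 2.4 and dominated convergence therefore verify the hypothesis of Lemma 2.5, with $B=\varphi_\varepsilon H$. Here $\varphi_\varepsilon$ is the sum over the charts of $\chi(y)1_{\{\varepsilon\le|\zeta|\le1/\varepsilon\}}$. Thus $0\le\varphi_\varepsilon\le1$, and at each point with $\zeta\neq0$ we have $\varphi_\varepsilon=1$ for small $\varepsilon$.

The same convergence at fixed $(y,\zeta)$, combined with (2.8), gives $\sigma_j(H)\lesssim j^{-M}$ on $S^*\Gamma$. So $C_{\mathcal T}$ is finite. By homogeneity, $\operatorname{vol}(s,H)=C_{\mathcal T}s^{-p/2}$, and $\operatorname{vol}(s,\varphi_\varepsilon H)$ converges to this value as $\varepsilon\to0$. Lemma 2.5, (2.10) and (2.1) now give

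$$h^n\mathcal N(\omega(1/h),\mathcal K)\to C_{\mathcal T}.$$

Finally, let $\delta^2=\omega(1/h)$. Then $h^{-n}=\delta^{-p}\ell(1/h)^{p/2}$ and $\log(1/h)\sim\gamma^{-1}|\log\delta|$. $\square$

## 3. Optical and impedance tomography

### 3.1. Model equations

Let $L=-\nabla\cdot\kappa\nabla+\mu$, with scalar coefficients $\kappa,\mu\in L^\infty(\Omega)$, $\operatorname{ess\,inf}\kappa>0$ and $\mu\ge0$. We assume throughout that $\kappa$ and $\mu$ are smooth in a neighborhood of $\Gamma$ in $\overline\Omega$. Let $\mathbf n$ be the outer normal and $0<\rho\in C^\infty(\Gamma)$.

**Lemma 3.1.** *Let $s\ge1/2$, and let $\mathcal Uf$ solve $Lu=0$ with boundary data $(1-\Delta_\Gamma)^{-s/2}f$. Then $\mathcal U$ is a Poisson operator with*

- *$a=s$ and $u_0=|\xi|^{-s}e^{-t|\xi|}$ for the Dirichlet problem;*
- *$a=s+1$ and $u_0=\kappa(y)^{-1}|\xi|^{-s-1}e^{-t|\xi|}$ for the Robin problem, with boundary operator $\kappa\partial_{\mathbf n}+\rho$.*

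*If $\kappa,\mu\in C^\infty(\overline\Omega)$, then $\nabla\mathcal U$ is a Poisson operator with $a$ lowered by one and principal symbol $(i\xi+|\xi|\mathbf n)u_0$.*

*Proof.* For coefficients in $C^\infty(\overline\Omega)$, these are the classical symbol estimates for solution operators of elliptic boundary value problems; see [8, Chapters 10–11] or [15, Chapter 7].

In general, choose smooth coefficients that agree with $\kappa,\mu$ on a collar, and let $\tilde u$ be the corresponding solution. Take a cutoff $\vartheta(t)$ supported in this collar and equal to one near $t=0$. Then $w=u-\vartheta\tilde u$ solves $Lw=-[L,\vartheta]\tilde u$ with homogeneous boundary conditions. Every $C^k$ norm of the right side is bounded by a multiple of $\|f\|_{H^{-M}}$. The energy estimate and local elliptic regularity give the same bound for the $C^k$ norms of $w$ on a smaller collar. The De Giorgi–Nash theorem gives it for $\|w\|_{C(K)}$. Conditions 1–3 are therefore preserved. $\square$

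### 3.2. Fluorescence tomography

Let $(\kappa_i,\mu_i,\rho_i)$, $i=1,2$, be the coefficients at the excitation and emission wavelengths. Denote by $u_f^{(i)}$ the solution with Robin data $f$. The forward operator of [5] is

$$\mathcal T:L^2(\Omega)\to\mathrm{HS}(H^1(\Gamma),H^{-1}(\Gamma)),\qquad\langle\mathcal T(c)f,g\rangle=\int_\Omega c\,u_f^{(1)}u_g^{(2)}\,dx .$$

Put $w_i(y)=\sup\{|u_f^{(i)}(y)|^2:\|f\|_{H^1}\le1\}$, and let $c_2=1/\pi$, $c_3=1/(4\pi)$.

**Theorem 3.2.** *For $d=2,3$,*

$$N(\delta)\sim c_d\,\delta^{-2(d-1)/5}\int_\Gamma\Big(\frac{w_2}{2\kappa_1^2}+\frac{w_1}{2\kappa_2^2}\Big)^{(d-1)/5}dy.$$

*For one smooth source $f$ with $\|f\|_{H^1}=1$, the counting function of $c\mapsto\mathcal T(c)f$ obeys the same formula, with the expression in parentheses replaced by $|u_f^{(1)}|^2/(2\kappa_2^2)$. Both constants are positive.*

*Proof.* By Lemma 3.1, $a=b=2>n/2$. With $r=0$ we get $\gamma=5/2$. Also $W_U=w_1$ and $W_V=w_2$. For $|\zeta|=1$, the kernel of $H$ is

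$$(w_2\kappa_1^{-2}+w_1\kappa_2^{-2})\,e^{-t-t'}.$$

This operator has rank one, and its eigenvalue is half the prefactor. Theorem 2.2 gives the first formula.

For one source, compose $\mathcal U$ with the orthogonal projection onto that source. The result is a Poisson operator of order $-2$ with $u_0=0$ and $W_U=|u_f^{(1)}|^2$. Finally, $u_f^{(1)}$ cannot vanish identically on $\Gamma$, since then it would vanish in $\Omega$ and $f$ would be zero. $\square$

**Remark 3.3.** In this model, using all sources instead of one increases the number of visible modes only by a bounded factor. The theorem also settles the rank in the method of [5]. If the first approximation there has error $C\delta$, then by [5, Lemma 2.7] the final rank lies between $N((2C+1)\delta)$ and $N(\delta)$. It is therefore of exact order $\delta^{-2/5}$ for $d=2$ and $\delta^{-4/5}$ for $d=3$. The computations in [5] confine $c$ to the interior and belong to a different regime.

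### 3.3. Linearized Calderón problems

From now on, $u_f$ solves $Lu=0$ with Dirichlet data $f$, and data are measured in $\mathrm{HS}(H^{1/2}(\Gamma),H^{-1/2}(\Gamma))$.

**Theorem 3.4.** *(a) Let $\langle\mathcal T(c)f,g\rangle=\int_\Omega c\,u_fu_g\,dx$ for $c\in L^2(\Omega)$. Then*

$$N(\delta)\sim\frac{|\Gamma|}{\pi^{3/2}}\,\frac{|\log\delta|^{1/2}}{\delta}\quad(d=2),\qquad N(\delta)\sim\frac{|\Gamma|}{32\pi^3\,\delta^4}\quad(d=3).$$

*(b) Let $d\ge2$, $r>d/2$, $\kappa,\mu\in C^\infty(\overline\Omega)$, and $\langle\mathcal T(c)f,g\rangle=\int_\Omega t^rc\,\nabla u_f\cdot\nabla u_g\,dx$. Then*

$$N(\delta)\sim C_{d,r}|\Gamma|\,\delta^{-(d-1)/(r-d/2)},$$

*where $C_{d,r}>0$ depends only on $d$ and $r$.*

*Proof.* (a) Here $a=b=1/2$. For $n=1$ we are in the critical case, with $\gamma=p=1$ and $W_U=W_V=1/\pi$. For $|\zeta|=1$, the kernel of $H$ is $(2/\pi)e^{-t-t'}$, whose only nonzero eigenvalue is $1/\pi$. Hence $C_{\mathcal T}=\pi^{-3/2}|\Gamma|$.

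For $n=2$ we have $\gamma=1/2$ and $p=4$. Use elliptic coordinates $(v,\phi)$ with foci $0$ and $\zeta$, where $|\zeta|=1$. Then $|\xi|+|\zeta-\xi|=\cosh v$ and $d\xi=|\xi||\zeta-\xi|\,dv\,d\phi$. Thus

$$P^0=\frac1{4\pi^2}\int_{\mathbb R^2}\frac{e^{-\tau(|\xi|+|\zeta-\xi|)}}{|\xi||\zeta-\xi|}\,d\xi=\frac{K_0(\tau)}{2\pi},$$

with the modified Bessel function $K_0$. Since $\int_0^\infty\tau K_0(\tau)^2d\tau=1/2$, we obtain $\operatorname{tr}H^2=1/(8\pi^2)$. Therefore $C_{\mathcal T}=|\Gamma|/(32\pi^3)$.

(b) Here $a=b=-1/2$ and $\gamma=r-d/2$. With $\eta=\zeta-\xi$,

$$P^0=(2\pi)^{-n}\int\frac{(|\xi||\eta|-\xi\cdot\eta)^2}{|\xi||\eta|}\,e^{-\tau(|\xi|+|\eta|)}\,d\xi .$$

This kernel is nonzero and is the same at all points of $S^*\Gamma$. $\square$

## 4. The nonlinear problem

### 4.1. Setting and main result

Let $d\in\{2,3\}$, let $L$ be as in Section 3.1, and define

$$\mathfrak a_q(\phi,\psi)=\int_\Omega\kappa\nabla\phi\cdot\nabla\psi+(\mu+q)\phi\psi\,dx.$$

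For arbitrary $R>0$ and $\lambda_0\in(0,1)$, put

$$\mathcal Q=\{q:\ \|q\|_{L^2(\Omega)}\le R,\ \ \mathfrak a_q(\phi,\phi)\ge\lambda_0\,\mathfrak a_0(\phi,\phi)\text{ for all }\phi\in H_0^1(\Omega)\}.$$

Let $\Lambda_q$ be the Dirichlet-to-Neumann map of $L+q$, and let $\mathcal F=\{\Lambda_q-\Lambda_0:q\in\mathcal Q\}$.

For a set $X$ in a Hilbert space, let $N_X(\delta)$ be the least dimension of a linear subspace that approximates all of $X$ within $\delta$. Let $E_X(\delta)$ be the natural logarithm of the least number of $\delta$-balls covering $X$. In this section, $\mathcal T$ and $N$ refer to Theorem 3.4(a). Thus $\gamma=(3-n)/2$, with $p=1$ for $d=2$ and $p=4$ for $d=3$.

**Theorem 4.1.** *The set $\mathcal F$ lies in $\mathrm{HS}(H^{1/2}(\Gamma),H^{-1/2}(\Gamma))$, and as $\delta\to0$,*

$$N_{\mathcal F}(\delta)\sim N(\delta/R),\qquad E_{\mathcal F}(\delta)\sim\tfrac1p\,N(\delta/R).$$

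Let $G_q=(L+q)^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$. The solution for $L+q$ with boundary values $f$ is $u_f-G_q(qu_f)$. Testing with $u_g$ gives

$$\Lambda_q-\Lambda_0=\mathcal T(q)-\mathcal S(q),\qquad\langle\mathcal S(q)f,g\rangle=\langle qu_g,G_q(qu_f)\rangle. \tag{4.1}$$

The remainder $\mathcal S(q)$ need not be small. We show instead that it can be compressed at a strictly better rate than $\mathcal T(q)$.

### 4.2. Compression of the remainder

Put $B_q=t^{-1}G_qt^{-1}$. All constants below are uniform in $q\in\mathcal Q$.

**Lemma 4.2.** *The operator $B_q$ is bounded on $L^2(\Omega)$. There is $\beta>0$ such that, for every nonempty measurable $F\subset\{t\le h\}$ and every $D>0$,*

$$\|1_{\{\operatorname{dist}(\cdot,F)\ge D\}}B_q1_F\|\lesssim(h/D)^\beta.$$

*Proof.* Coercivity and Hardy's inequality give $\mathfrak a_q(\phi,\phi)\ge c_0\|\phi/t\|^2$ on $H_0^1$. This proves boundedness.

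Let $\psi=\beta\log(h+\operatorname{dist}(\cdot,F))$. Since $t\le h+\operatorname{dist}(\cdot,F)$, we have $|\nabla\psi|\le\beta/t$. For $g$ supported in $F$ and $w=G_q(g/t)$,

$$\int\frac gt\,e^{2\psi}w=\mathfrak a_q(e^\psi w,e^\psi w)-\int\kappa|\nabla\psi|^2e^{2\psi}w^2\ge(c_0-\beta^2\|\kappa\|_\infty)\|e^\psi w/t\|^2.$$

For small $\beta$, it follows that $\|e^\psi B_qg\|\lesssim\|e^\psi g\|=h^\beta\|g\|$. On the set $\{\operatorname{dist}(\cdot,F)\ge D\}$ we have $e^\psi\ge D^\beta$. $\square$

**Lemma 4.3.** *The set $\mathcal S(\mathcal Q)$ is bounded in the Hilbert–Schmidt norm. For some $p'<p$, as $\delta\to0$,*

$$N_{\mathcal S(\mathcal Q)}(\delta)+E_{\mathcal S(\mathcal Q)}(\delta)\lesssim\delta^{-p'}.$$

*Proof. Step 1: representation.* Let $Y=H^{1/2}(\Gamma)$, and write $u_f(x)=(f,e(x))_Y$. Near $\Gamma$, Lemma 3.1 and (2.5) give

$$\|\partial^\alpha e(x)\|^2\lesssim\int_{\mathbb R^n}\langle\xi\rangle^{2|\alpha|-1}(1+t\langle\xi\rangle)^{-M}d\xi.$$

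Here we use that $\partial^\alpha\mathcal U$ locally satisfies condition 1 with $a=1/2-|\alpha|$. Consequently,

$$t\|e(x)\|\lesssim t^\gamma(1+|\log t|)^{1/2},\qquad t\|\partial^\alpha e(x)\|\lesssim t^{\gamma-|\alpha|}\quad(|\alpha|\ge1). \tag{4.2}$$

Away from $\Gamma$, the function $e$ is bounded.

For $\phi,\psi\in L^2(\Omega;Y)$, define the bilinear form

$$[\phi,\psi](f,g)=\big(B_q(f,\phi)_Y,\,(g,\psi)_Y\big)_{L^2(\Omega)}.$$

Summing over orthonormal bases of $Y$ gives, for measurable sets $F,F'$,

$$\|[1_{F'}\phi,1_F\psi]\|_{\mathrm{HS}}\le\|1_{F'}B_q1_F\|\,\|1_{F'}\phi\|\,\|1_F\psi\|. \tag{4.3}$$

Since $\mathcal S(q)=[tqe,tqe]$ and $te$ is bounded, $\mathcal S(\mathcal Q)$ is bounded.

*Step 2: local spaces.* Let $\Omega_0=\{t>t_0/2\}$ and $\Omega_i=\{2^{-i-1}t_0<t\le2^{-i}t_0\}$ for $i\ge1$. We regard $\Omega_0$ as one cell. Divide $\Omega_i$ into the cells lying over the Voronoi cells of a maximal $2^{-i}$-separated subset of $\Gamma$. There are $O(2^{in})$ of them, each of diameter $O(2^{-i})$. At most $O((1+D2^i)^n)$ of them meet a ball of radius $D$.

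Fix $\varepsilon>0$. Each cell $Q$ has a subspace $Y_Q\subset Y$, independent of $q$, with

$$\dim Y_Q\lesssim\delta^{-\varepsilon},\qquad t\operatorname{dist}(e(x),Y_Q)\lesssim\delta\quad(x\in Q).$$

For $\Omega_0$ this is (2.4). For the other cells, subdivide into $O(\delta^{-\varepsilon})$ pieces of diameter $O(2^{-i}\delta^{\varepsilon/d})$. Then apply (4.2) to Taylor polynomials of a fixed degree exceeding $d/\varepsilon$.

On each $Q$, replace $e$ by its orthogonal projection $\tilde e$ onto $Y_Q$. By (4.3), this changes $\mathcal S(q)$ by $O(\delta)$. The resulting form is $\sum_{i,j}[\phi_i,\phi_j]$, where

$$\phi_i=1_{\Omega_i}tq\tilde e,\qquad\|\phi_i\|\lesssim(i+1)^{1/2}2^{-\gamma i}.$$

The contribution of a pair of cells $Q,Q'$ lies in $Y_Q\otimes Y_{Q'}$.

*Step 3: near and far fields.* By symmetry it suffices to treat $i\le j$. Put $k=i+j$. Choose $\theta\in(0,1)$, independently of $\varepsilon$, with

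$$(1-\theta)\beta-\theta n/2\ge\theta\gamma,$$

and let $D=2^{-\theta j}\le2^{-\theta k/2}$. Group the cells of $\Omega_j$ into $O(D^{-n})$ clusters $F$ of diameter $O(D)$. Let $F^*$ be the union of the cells of $\Omega_i$ at distance less than $D$ from $F$. Define

$$S_{ij}^{\rm near}=\sum_F[1_{F^*}\phi_i,1_F\phi_j],\qquad S_{ij}^{\rm far}=[\phi_i,\phi_j]-S_{ij}^{\rm near}.$$

If $F^*$ is nonempty, comparing distances to $\Gamma$ shows that $2^{-i}\lesssim D$. Thus $F^*$ contains $O((D2^i)^n)$ cells, and the near field involves $O(2^{kn}D^n)$ pairs of cells.

For the far field, Lemma 4.2, (4.3) and Cauchy–Schwarz over the clusters give

$$\|S_{ij}^{\rm far}\|_{\mathrm{HS}}\lesssim(2^{-j}/D)^\beta D^{-n/2}\|\phi_i\|\|\phi_j\|\le D^\gamma\|\phi_i\|\|\phi_j\|.$$

The triangle inequality then gives $\|S_{ij}^{\rm near}\|_{\mathrm{HS}}\lesssim\|\phi_i\|\|\phi_j\|$. Both parts lie in spaces that do not depend on $q$, with the following bounds up to constants.

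| part | dimension | norm |
|---|---|---|
| near | $\delta^{-2\varepsilon}2^{kn(1-\theta/2)}$ | $(k+1)2^{-\gamma k}$ |
| far | $\delta^{-2\varepsilon}2^{kn}$ | $(k+1)2^{-\gamma k(1+\theta/2)}$ |

*Step 4: truncation.* Keep the near parts with $2^{-\gamma k}\ge\delta$ and the far parts with $2^{-\gamma k(1+\theta/2)}\ge\delta$. There are at most $k+1$ pairs $(i,j)$ for each $k$. The discarded terms therefore have total norm $O(\delta|\log\delta|^2)$. The retained terms lie in one space of dimension

$$O\big(\delta^{-2\varepsilon-p/(1+\theta/2)}|\log\delta|\big).$$

Taking $\varepsilon$ small proves the bound for $N_{\mathcal S(\mathcal Q)}$. A bounded subset of a space of dimension $l$ has $\delta$-entropy $O(l|\log\delta|)$. This gives the entropy bound after a slight increase of $p'$. $\square$

### 4.3. Proof of Theorem 4.1

Let $\mathcal B$ be the ball of radius $R$ in $L^2(\Omega)$, and let $\mathcal B'$ consist of its elements supported in $\{t<t_1\}$. For $q\in\mathcal B'$ and $\phi\in H^1_0(\Omega)$,

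$$\int|q|\phi^2\le R\,|\{t<t_1\}|^{1/6}\|\phi\|_{L^6}^2.$$

By the Sobolev inequality, $\mathcal B'\subset\mathcal Q$ for small $t_1$. Hence (4.1) gives

$$\mathcal F\subset\mathcal T(\mathcal B)-\mathcal S(\mathcal Q),\qquad\mathcal T(\mathcal B')\subset\mathcal F+\mathcal S(\mathcal Q). \tag{4.4}$$

By Theorem 3.4(a) and the last assertion of Theorem 2.2, both ellipsoids $X=\mathcal T(\mathcal B)$ and $X=\mathcal T(\mathcal B')$ satisfy $N_X(\delta)\sim N(\delta/R)$.

We use the following result of Graf and Luschgy [6]. If the semiaxes of a Hilbert space ellipsoid $X$ are regularly varying with index $-1/p$, then $E_X(\delta)\sim p^{-1}N_X(\delta)$. It applies to both ellipsoids.

Both quantities are subadditive: $N_{X\pm X'}(\delta+\delta')\le N_X(\delta)+N_{X'}(\delta')$, and likewise for $E$. Thus (4.4) and Lemma 4.3 give, for every $\varepsilon\in(0,1)$,

$$N_{\mathcal T(\mathcal B')}((1+\varepsilon)\delta)-O(\delta^{-p'})\le N_{\mathcal F}(\delta)\le N_{\mathcal T(\mathcal B)}((1-\varepsilon)\delta)+O(\delta^{-p'}),$$

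and the same inequalities for $E$. Divide by $N(\delta/R)$, let $\delta\to0$, and then let $\varepsilon\to0$. $\square$

**Remark 4.4.** The proof identifies an asymptotically optimal data space for the nonlinear problem. It is spanned by the leading left singular vectors of the linearization and $o(N(\delta))$ further vectors, all independent of $q$.

## 5. Summary

The optimal rank of the forward operators considered here obeys a Weyl law. Its leading term comes from a thin boundary layer and is computed from a family of integral operators on the half line. For fluorescence tomography, the law gives the exact order of the reduced models of [5]. For the Gel'fand–Calderón problem in two and three dimensions, it also determines the optimal linear compression and the entropy of the full nonlinear data. There the leading constant depends on the domain only through $|\Gamma|$, and it is independent of the background.

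The results require smoothness near the boundary and an $L^2$ or depth weighted $L^2$ norm for the unknown. Rough boundaries, Sobolev priors, and the nonlinear fluorescence and conductivity problems are not covered.
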